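\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\title{\textbf{Linear Imputation Is Nearly Minimax for Regression with Nonignorable Missing Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear regression with Gaussian features when only the frequencies of the missing patterns are constrained, and the pattern may depend on the data in any way. For every covariance matrix and every closed convex set of pattern distributions, we determine the minimax prediction risk up to a factor polylogarithmic in the dimension. A linear imputation rule, given by a convex program, attains it up to that factor. The factor depends neither on the number of patterns nor on the condition number. We also determine, up to logarithmic factors, the minimax error of estimating the coefficients when the covariance is known and the signal-to-noise ratio is at most one.

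The lower bounds rest on a new property of Gaussian measure: after a polylogarithmic rescaling, a subgaussian vector equals, with high probability, a sum of two standard Gaussian vectors. Three summands were recently shown to suffice, and two are known to fail with a constant rescaling. As a by-product, Talagrand's convexity problem for symmetric sets has a positive answer with two summands, up to a polylogarithmic dilation.
\end{abstract}

\section{Introduction}

Entries of a dataset are often absent because of their values. A sensor saturates, a respondent withholds a high income, or a patient is too ill to be tested. In the terminology that goes back to Rubin \cite{rubin}, such data are missing not at random (MNAR). The analyst can count how often each missing pattern occurs, but in general cannot learn from the data how the pattern depends on the unseen entries.

The usual remedy is to impute the absent entries and then regress. This strategy is well understood when the mechanism is ignorable, or when it is the same in training and in testing \cite{cam,lemorvan,ayme,risebrow}. A different literature guards against the worst mechanism \cite{globerson,ommen}. For Gaussian data, minimax rates are known in models where a fraction of the records is exposed to an arbitrary mechanism \cite{ma,verchand}; see also \cite{partial}. Closest to our lower bounds is the work of Diakonikolas et al.\ \cite{ddklp}. They find the optimal regression error, up to constants, for identity covariance and an adversary with a budget of erasures in each coordinate. Their basic coupling moves one coordinate at a time, which suits such budgets but does not respect a prescribed family or distribution of patterns.

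Our starting point is the RIGID framework of Aghasi, Feizollahi and Ghadimi \cite{rigid}, which treats a general covariance and general patterns. It imputes by the conditional mean and minimizes the worst error over an uncertainty region of radius $\gamma$. Its authors leave open a characterization of the worst-case risk, the estimation error of the coefficients, and a way to adapt the radius to each pattern without adding tuning parameters. We take up these questions for the best possible procedure, with the worst case taken over all mechanisms. An obstacle is that a mechanism which biases the data also tends to distort their shape, and a nonlinear rule can detect the distortion and correct the bias. It is therefore unclear whether any linear method is close to optimal.

We make three contributions. First, we characterize the minimax prediction risk by a modulus of continuity over subgaussian shifts of the missing entries, and show that linear imputation attains it up to a power of $\log p$. Some logarithmic loss is unavoidable. This parallels Donoho's theorem for convex parameter sets \cite{donoho}, although here the invisible perturbations form a union of up to $2^p$ subspaces, and linear estimators can be far from minimax over unions of convex sets \cite{cailow}. Second, we show that the same shifts govern the estimation of the coefficients. Third, we prove the two-summand theorem on which both lower bounds depend.

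The last result belongs to the study of Talagrand's convexity problem \cite{talagrand}. Song \cite{song} reformulated that problem in terms of sums of dependent Gaussian vectors. Hua, Song and Tudose \cite{hst} solved it by showing that a constant multiple of any centered subgaussian vector is a sum of three standard Gaussian vectors. Two do not suffice in general \cite{talagrand,lss}, though they do for Lipschitz images of a Gaussian vector \cite{song}. Our application needs exactly two, because the summands are, up to sign, the two feature vectors that an erasure makes indistinguishable.

Section \ref{sec:ps} sets up the problem. Sections \ref{sec:risk}--\ref{sec:est} state the results on prediction, on Gaussian measure, and on estimation, and Section \ref{sec:con} discusses their limits. The theorems are proved in the Appendix, and the shorter statements in the Supplementary Material.

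\paragraph{Notation.} We write $[p]=\{1,\dots,p\}$, and $x_A$ for the restriction of $x$ to $A\subseteq[p]$. The Euclidean norm of a vector or tensor is $|\cdot|$, and $\|u\|_\Sigma^2=u^\top\Sigma u$. The standard Gaussian measure is $\gamma_p$. A random vector $X$ is \emph{subgaussian} if $\E e^{u^\top X}\le e^{|u|^2/2}$ for all $u$, which forces $\E X=0$. A vector $W$ is \emph{symmetric given} $X$ if $(X,W)$ and $(X,-W)$ have the same law. The letters $c,C$ denote positive absolute constants.

\section{Problem Statement}\label{sec:ps}

Let $y=x^\top\beta+\epsilon$, where $x\sim\N(0,\Sigma)$ in $\R^p$, $\Sigma\succ0$, and $\epsilon\sim\N(0,\sigma^2)$ is independent of $x$. The entries of $x$ in a random set $M\subseteq[p]$ are missing. All that is known about $M$ is that its law belongs to a nonempty closed convex set $\Pi$. For example, $\Pi$ may consist of one vector of pattern frequencies, of all laws on a given family of patterns, or of all laws with given missing rates. A \emph{mechanism} is any joint law of $(x,M)$ with $x\sim\N(0,\Sigma)$ and with the law of $M$ in $\Pi$.

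A \emph{rule} is a measurable function $f(M,x_{M^c})$. For $q\in\{1,2\}$, its worst-case risk is
\[
R_q(f;\beta)=\sup_{\text{mechanisms}}\E\,\big|x^\top\beta-f(M,x_{M^c})\big|^q .
\]
If $\epsilon$ is independent of $(x,M)$, the worst-case squared error of predicting $y$ is $\sigma^2+R_2(f;\beta)$. Patterns that depend on $y$ are covered by treating $\epsilon$ as a feature that is always missing. A rule is \emph{linear} if $f=x^\top b(M)$, where each vector $b(M)$ vanishes on $M$.

A \emph{hidden shift} is a pair $(\pi,v)$, where $\pi\in\Pi$, each $v(M)\in\R^p$ vanishes outside $M$, and
\begin{equation}\label{eq:shift}
\sum_M\pi_M\cosh\big(u^\top v(M)\big)\le\exp\big(\|u\|_\Sigma^2/2\big)\qquad\text{for all }u\in\R^p.
\end{equation}
Equivalently, $\pm\Sigma^{-1/2}v(M)$ is subgaussian when $M\sim\pi$ and the sign is fair and independent. Define the modulus
\[
\omega_q(\beta)=\sup_{(\pi,v)}\ \sum_M\pi_M\,|\beta^\top v(M)|^q .
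\]

To relate this to \cite{rigid}, let $\bar\Sigma_M$ be the conditional covariance of $x_M$ given $x_{M^c}$. Keeping one term of \eqref{eq:shift} gives
\[
|\beta^\top v(M)|\le\sqrt{2\log(2/\pi_M)}\;\|\beta_M\|_{\bar\Sigma_M},
\]
which is the RIGID uncertainty region with a radius fixed by the frequency of the pattern. These radii are of order $\sqrt p$ when entries go missing independently at a constant rate. Condition \eqref{eq:shift} is finer, since it constrains all patterns jointly. An upper bound follows from convex duality, in the spirit of \cite{dgln}.

\begin{proposition}\label{prop:dual}
For $q\in\{1,2\}$ and every $\beta$, the minimum of $R_q(f;\beta)$ over linear rules is attained and is at most $\omega_q(\beta)$.
\end{proposition}
\begin{proof} This is proved in \S\ref{pf:dual}. \end{proof}

\section{The Characterization of the Worst-Case Risk}\label{sec:risk}

Our main result is that no rule does much better than this bound.

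\begin{theorem}\label{th:main}
For every $p$, $\Sigma\succ0$, $\beta$ and $\Pi$,
\[
\frac{\omega_2(\beta)}{(\log 3p)^{C}}\ \le\ \inf_{f}R_2(f;\beta)\ \le\ \min_{f\ \mathrm{linear}}R_2(f;\beta)\ \le\ \omega_2(\beta).
\]
\end{theorem}
\begin{proof} This is proved in \S\ref{pf:main}. \end{proof}

When $\Pi=\{\pi\}$, Kantorovich duality expresses the best linear rule through the convex program
\begin{equation}\label{eq:prog}
\min_{b,\lambda}\ \sum_M\pi_M\lambda_M+\E\max_{M:\,\pi_M>0}\Big\{\big(x^\top(\beta-b(M))\big)^2-\lambda_M\Big\}.
\end{equation}
Each pattern has its own threshold $\lambda_M$, chosen by the program. The solution is a least squares rule under a least favorable mechanism. It therefore has the form of conditional mean imputation, with $\Sigma$ replaced by the matrix $\E[xx^\top\mid M]$ of that mechanism. Neither this replacement nor the logarithmic factor can be dispensed with.

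\begin{proposition}\label{prop:ex}
For all large $p$ there are choices of $(\Sigma,\beta,\Pi)$ for which, respectively,
\begin{itemize}
\item[(a)] conditional mean imputation has risk at least $cp\,\inf_fR_2(f;\beta)>0$;
\item[(b)] every linear rule has risk at least $c(\log p)/p$, while $\inf_fR_2(f;\beta)\le C/p$.
\end{itemize}
\end{proposition}
\begin{proof} This is proved in \S\ref{pf:ex}. \end{proof}

\section{Notes on Hiding a Subgaussian Shift}\label{sec:hide}

The lower bound calls for two Gaussian vectors whose difference is a multiple of $v(M)$, so that they agree on the observed entries. We look for them in the form $(W\pm X)/L$, where $X$ is the whitened shift. Independent Gaussian noise $W$ is inadequate: if $X$ has i.i.d.\ skewed coordinates, the empirical skewness exposes it unless $L\gtrsim p^{1/6}$. Noise that depends on $X$ does far better.

\begin{theorem}\label{th:hide}
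For every $p$ and $\delta\in(0,1/10]$ there is a number $L=L(p,\delta)$, with $10\le L\le(\log(p/\delta))^C$, such that the following holds for every random vector $X$ in $\R^p$ with finitely many values.
\begin{itemize}
\item[(a)] If $X$ is subgaussian, there is a vector $W$, symmetric given $X$, with
$\TV\big((X+W)/L,\gamma_p\big)\le\delta$.
\item[(b)] If $h\ge0$ and $\E e^{u^\top X}\le e^{h+|u|^2/2}$ for all $u$, there are a vector $W$, symmetric given $X$, and a law $\mu$ with
\[
\TV\big((X+W)/L,\mu\big)\le\delta/2,\qquad \KL(\mu\,\|\,\gamma_p)\le\delta^2/2+2h/L^2 .
\]
\end{itemize}
\end{theorem}
\begin{proof} This is proved in \S\ref{pf:hide}. \end{proof}

In part (a), both vectors $(X\pm W)/L$ are within $\delta$ of $\gamma_p$. Hence $2X/L$ equals a sum of two standard Gaussian vectors with probability at least $1-2\delta$. Part (b) will handle rare patterns.

The proof has three steps. We first write $X$ as a sum of $O(\log(p/\delta))$ martingale increments whose conditional laws satisfy strong variance inequalities. For each such law we then construct symmetric polynomial noise that makes the first $O(\log(p/\delta))$ moments exactly Gaussian. Finally, we pass from moments to total variation.

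The first step draws on entropy-efficient decompositions of measures \cite{austin,eldan} and on the convex-envelope view of maximal correlation \cite{agkn}. Its logarithmically many rounds resemble those in \cite{parkpham}. Its potential is the von Neumann entropy of a mixture of coherent states, as in Holevo's bound \cite{holevo}. This choice controls the cumulants of an increment relative to its own covariance, however small that is. The second step uses norm bounds for tensor networks, in the manner of \cite{mingo}. The third iterates a Poincar\'e inequality, as in \cite{fathi}.

\begin{corollary}\label{cor:tal}
There is a number $\ell_p\le(\log3p)^C$ such that, for every open symmetric $A\subseteq\R^p$ with $\gamma_p(A)\ge2/3$, the set $\ell_p(A+A)$ contains a convex body of Gaussian measure at least $1/2$.
\end{corollary}
\begin{proof} This is proved in \S\ref{pf:tal}. \end{proof}

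Talagrand \cite{talagrand} showed that $\ell_p$ cannot be a constant. The Steinhaus argument recorded in \cite{song} gives $\ell_p=O(\sqrt p)$.

\section{Estimation of the Regression Coefficients}\label{sec:est}

Suppose now that $\beta$ is unknown and that we observe $n$ i.i.d.\ records $(M_i,x_{i,M_i^c},y_i)$. The pattern may depend on both $x_i$ and $y_i$, provided that its law is in $\Pi$. We take $\Sigma$, $\sigma>0$ and $\Pi$ as known, and set
\[
\mathcal E_n=\inf_{\hat\beta}\ \sup_{\|\beta\|_\Sigma\le\sigma}\ \sup_{\text{mechanisms}}\frac{\E\|\hat\beta-\beta\|_\Sigma}{\sigma},
\qquad
\bar\omega=\sup_{(\pi,v)}\Big|\Sigma^{-1/2}\sum_M\pi_Mv(M)\Big| .
\]
Changing the sign of any $v(M)$ preserves \eqref{eq:shift}, so $\bar\omega=\sup_{\|u\|_\Sigma=1}\omega_1(u)\le1$.

\begin{theorem}\label{th:est}
For every $\Sigma\succ0$, every $\Pi$ and all $n\ge p$,
\[
(\log3n)^{-C}\Big(\bar\omega+\sqrt{p/n}\Big)\ \le\ \mathcal E_n\ \le\ C\log(3n)\Big(\bar\omega+\sqrt{p/n}\Big).
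\]
\end{theorem}
\begin{proof} This is proved in \S\ref{pf:est}. \end{proof}

Up to logarithms, the only price of the missing entries is thus the largest mean of a hidden shift. For example, let $\Sigma=I$. If $\Pi$ bounds the missing rate of each feature by $\eta$, then $\bar\omega$ is $\min(1,\eta\sqrt p)$ up to a factor $C\sqrt{\log(e/\eta)}$, in agreement with \cite{ddklp}. If the features always go missing together, with probability $\eta$, then $\bar\omega$ is of order $\eta\sqrt{\log(e/\eta)}$.

\section{Concluding Remarks}\label{sec:con}

Under arbitrary missingness of Gaussian features, the worst-case risk is determined by subgaussian shifts of the missing entries, and nonlinear rules gain at most a polylogarithmic factor over robust linear imputation.

We have not optimized the exponents. The proof gives $L=O(\log^{81}(p/\delta))$, and Theorem \ref{th:main} loses a factor of order $L^2$, while Proposition \ref{prop:ex} forces only one logarithm. The results are also statistical rather than computational: program \eqref{eq:prog} has a block of variables for each pattern, and the estimator in Theorem \ref{th:est} uses a net of exponential size. Estimation with an unknown covariance or a large signal-to-noise ratio is not covered.

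\section{Appendix}

\subsection{Proof of Theorem \ref{th:main}}\label{pf:main}

By Proposition \ref{prop:dual}, only the first inequality needs proof. Fix a hidden shift $(\pi,v)$, put $r_M=|\beta^\top v(M)|$, and assume $R=\sum_M\pi_Mr_M^2>0$. For $j\ge0$, let level $j$ consist of the patterns with $2^{j-1}R\le r_M^2<2^jR$, and let $q_j$ be its probability. These levels carry at least half of $R$, so
\begin{equation}\label{eq:levels}
q_j\le2^{1-j},\qquad \sum_jq_j2^{j-1}R\ge R/4 .
\end{equation}

Fix $j$ with $q_j>0$. Draw $M$ from $\pi$ conditioned on level $j$, and let $X=\pm\Sigma^{-1/2}v(M)$ with a fair sign. Theorem \ref{th:hide}(b) applies with $h=\log(1/q_j)$ and $\delta=1/10$. Draw $W$ from its conditional law given $X$, and set
\[
g=(W+X)/L,\qquad g'=(W-X)/L .
\]
Then $g$ and $-g'$ have the same law $\nu$. Put $b_j=e^{20}q_j^{-1/2}$. The Hahn decomposition gives a set $B$ such that $\nu\ge b_j\gamma_p$ on $B$ and $\nu\le b_j\gamma_p$ off $B$. Since $\gamma_p(B)\le1/b_j$, data processing yields
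\[
\nu(B)\le\frac1{20}+\frac{\KL(\mu\|\gamma_p)+\log2}{\log b_j}\le\frac1{20}+\frac{1+h/50}{20+h/2}\le\frac1{10}.
\]
So the event $F_j=\{g\notin B,\ -g'\notin B\}$ has probability at least $4/5$. Let $Q_j$ be the average of the laws of $(g,M)$ and $(g',M)$, each restricted to $F_j$ and not renormalized. Its first marginal is at most $b_j\gamma_p$.

By \eqref{eq:levels}, $\sum_jq_jb_j\le5e^{20}$. With $c_0=e^{-20}/5$, the marginals of $Q=c_0\sum_jq_jQ_j$ are therefore dominated by $\gamma_p$ and $\pi$. Add to $Q$ the product of the two leftover marginals, divided by their common mass. The result is a coupling of $\gamma_p$ and $\pi$, and multiplying its first coordinate by $\Sigma^{1/2}$ gives a mechanism.

The vectors $\Sigma^{1/2}g$ and $\Sigma^{1/2}g'$ differ by $\pm2v(M)/L$. Any rule takes the same value on both, while their targets differ by $2r_M/L$. The average of the two squared errors is thus at least $r_M^2/L^2$. By \eqref{eq:levels}, every rule has risk at least $c_0R/(5L^2)$. Taking the supremum over hidden shifts finishes the proof. \qed

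\subsection{Proof of Theorem \ref{th:hide}}\label{pf:hide}

We derive the theorem from two lemmas and prove these afterwards. Let $k=\lceil C\log(p/\delta)\rceil$, with $C$ so large that
\[
k\ge100,\qquad 2k\sqrt p\,e^{-k/2}\le\delta/2 .
\]
Set $L_0=k^{80}$ and $L=2kL_0$. The symbols $G,G',\dots$ denote standard Gaussian vectors, independent of each other and of the vector being hidden.

Call a random vector $V$ with finitely many values \emph{regular} if the following two conditions hold.
\begin{itemize}
\item[R.1] $V+G$ has Poincar\'e constant at most $2$. That is, $\Var f(V+G)\le2\,\E|\nabla f(V+G)|^2$ for all locally Lipschitz $f$ of polynomial growth.
\item[R.2] For every polynomial $Q(x,x')$ on $\R^p\times\R^p$,
\[
\Var Q(V,V)\le\sum_{i\ge1}\frac{4^i}{2\,i!}\,\E\Big(|\nabla_x^iQ(V,V)|^2+|\nabla_{x'}^iQ(V,V)|^2\Big).
\]
\end{itemize}
Translations and orthogonal projections preserve regularity.

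\begin{lemma}\label{lem:dec}
If $X$ has finitely many values, there is a variable $U$ with finitely many values such that every conditional law of $X$ given $U$ is regular, and the mutual information satisfies $\mathrm I(X;U)\le\frac k2\E|X|^2+4pe^{-k}$.
\end{lemma}

\begin{lemma}\label{lem:one}
If $V$ is centered and regular, there is a vector $W$, symmetric given $V$, such that $\TV\big(V+W,\N(0,L_0^2I)\big)\le2\sqrt p\,e^{-k/2}$.
\end{lemma}

Part (a) follows from part (b) and Pinsker's inequality. To prove (b), let $X_0=X/(2\sqrt k)$. For $j=1,\dots,k$, generate $U_j$ from $X_{j-1}$ by Lemma \ref{lem:dec}, using fresh randomness, and put $X_j=\E[X_{j-1}\mid U_j]$. By Jensen's inequality, $\log\E e^{u^\top X_j}\le h+|u|^2/(8k)$ for all $j$. Applying the variational formula for relative entropy to each conditional law and optimizing over $u$, we get
\[
\E|X_j|^2\le\frac{\mathrm I(X_{j-1};U_j)+h}{2k}\le\frac14\E|X_{j-1}|^2+\frac{h+4pe^{-k}}{2k}.
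\]
Moreover $\E e^{|X|^2/4}=\E e^{G^\top X/\sqrt2}\le e^h2^{p/2}$, so $\E|X_0|^2\le(h+p/2)/k$. It follows that
\begin{equation}\label{eq:resid}
\E|X_k|^2\le(h+4pe^{-k})/k .
\end{equation}

Given $U_j$, the increment $V_j=X_{j-1}-X_j$ is centered and regular. Generate $W_j$ from $(U_j,V_j)$ by Lemma \ref{lem:one}, again with fresh randomness. Given all the $X_j$ and $U_j$, the vectors $W_j$ are independent and symmetric. Hence $W=2\sqrt k\sum_jW_j$ is symmetric given $X$, and
\[
\frac{X+W}{L}=\frac{1}{\sqrt k\,L_0}\Big(X_k+\sum_{j=1}^k(V_j+W_j)\Big).
\]
Given $U_j$, the $j$-th summand is independent of $X_k$ and of all later summands. We may therefore replace the summands, in the order $j=1,\dots,k$, by independent $\N(0,L_0^2I)$ vectors. The total cost in total variation is at most $2k\sqrt p\,e^{-k/2}\le\delta/2$. The resulting law $\mu$ is that of $G+X_k/(\sqrt kL_0)$. Convexity of relative entropy and \eqref{eq:resid} give
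\[
\KL(\mu\|\gamma_p)\le\frac{\E|X_k|^2}{2kL_0^2}\le\frac{2(h+4pe^{-k})}{L^2}\le\frac{2h}{L^2}+\frac{\delta^2}2 ,
\]
as required. \qed

\subsubsection{Proof of Lemma \ref{lem:dec}}

In the real Hilbert space $L^2(\R^p)$, consider the unit vectors $\psi_x(z)=(2\pi)^{-p/4}e^{-|z-x|^2/4}$. For a law $\mu$ on the support of $X$, define
\[
\rho_\mu=\sum_x\mu(x)\,\psi_x\otimes\psi_x,\qquad \mathcal S(\mu)=-\tr(\rho_\mu\log\rho_\mu),\qquad \Phi(\mu)=\mathcal S(\mu)-\tfrac12\mathcal H(\mu),
\]
where $\mathcal H$ is Shannon entropy. Among all representations of the law $\nu$ of $X$ as a finite mixture $\E\mu_U$, choose one that minimizes $\E\Phi(\mu_U)$. A minimizer exists because the graph of $\Phi$ is a compact subset of a finite-dimensional space, and so has a compact convex hull.

\textbf{The information bound.} Comparison with the trivial mixture and the inequality $\mathcal S\ge0$ give $\mathrm I(X;U)\le2\mathcal S(\nu)$. The entropy $\mathcal S(\nu)$ is at most the Shannon entropy of the diagonal of $\rho_\nu$ in any orthonormal basis. Take the basis $H_\alpha\psi_0/\sqrt{\alpha!}$, where $H_\alpha$, $\alpha\in\mathbb Z_{\ge0}^p$, are the Hermite polynomials. The squared coefficients of $\psi_x$ form a product of Poisson laws with means $x_l^2/4$. The diagonal is thus a law under which $\sum_l\alpha_l$ has mean $\E|X|^2/4$. Its cross entropy with a product of geometric laws of ratio $e^{-k}$ gives
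\[
\mathcal S(\nu)\le\tfrac k4\E|X|^2-p\log(1-e^{-k})\le\tfrac k4\E|X|^2+2pe^{-k}.
\]

\textbf{A variance inequality.} Let $\mu$ be a component of the optimal mixture, let $V\sim\mu$, and let $o$ be a function with $\E o(V)=0$. Splitting $\mu$ equally into $(1+so)\mu$ and $(1-so)\mu$ cannot decrease the objective. So the second derivative of $\Phi((1+so)\mu)$ at $s=0$ is nonnegative. Let $(\lambda_i,e_i)$ be the eigenpairs of $\rho_\mu$ on its range, and let $\dot\rho=\E[o(V)\psi_V\otimes\psi_V]$, which acts on that range. The second derivative of $\mathcal H$ is $-\E o(V)^2$, and that of $\mathcal S$ is $-\sum_{i,j}\dot\rho_{ij}^2(\log\lambda_i-\log\lambda_j)/(\lambda_i-\lambda_j)$. The logarithmic mean is at most the arithmetic mean, so
\begin{equation}\label{eq:hess}
\sum_{i,j}\frac{2\dot\rho_{ij}^2}{\lambda_i+\lambda_j}\le\frac12\E o(V)^2 .
\end{equation}

Now let $O$ be a symmetric operator whose domain contains the $\psi_x$, and put $o(x)=\langle\psi_x,O\psi_x\rangle$. After subtracting a multiple of the identity, assume $\E o(V)=0$. Then $\E o(V)^2=\sum_{i,j}O_{ij}\dot\rho_{ij}$. By Cauchy--Schwarz and \eqref{eq:hess},
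\[
\E o(V)^2\le\frac12\sum_{i,j}\lambda_iO_{ij}^2\le\frac12\sum_i\lambda_i\|Oe_i\|^2=\frac12\E\|O\psi_V\|^2 .
\]
Since $\|O\psi_x\|^2=o(x)^2+\|(O-o(x))\psi_x\|^2$, we conclude that
\begin{equation}\label{eq:op}
\Var o(V)\le\E\|(O-o(V))\psi_V\|^2 .
\end{equation}

\textbf{Condition R.1.} Let $O$ be multiplication by $f$. Then \eqref{eq:op} reads $\Var\E[f(V+G)\mid V]\le\E\Var(f(V+G)\mid V)$. The law of total variance and the Gaussian Poincar\'e inequality give R.1.

\textbf{Condition R.2.} On Schwartz functions let $A_l=z_l+2\partial_l$, with adjoint $A_l^*=z_l-2\partial_l$. Direct differentiation gives
\[
A_l\psi_x=x_l\psi_x,\qquad (A^*-x)^\alpha\psi_x=2^{\sum_l\alpha_l}H_\alpha(z-x)\psi_x .
\]
Define $O_Q$ by replacing each monomial $x^\alpha(x')^{\alpha'}$ of $Q$ by $(A^*)^\alpha A^{\alpha'}$. Then $O_Q\psi_x=Q(A^*,x)\psi_x$. Taylor expansion in the first argument and orthogonality of the Hermite polynomials show that
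\[
\langle\psi_x,O_Q\psi_x\rangle=Q(x,x),\qquad
\|(O_Q-Q(x,x))\psi_x\|^2=\sum_{i\ge1}\frac{4^i}{i!}|\nabla_x^iQ(x,x)|^2 .
\]
The adjoint $O_Q^*$ is obtained by exchanging the two arguments of $Q$. Applying \eqref{eq:op} to $(O_Q+O_Q^*)/2$ gives R.2. \qed

\subsubsection{Proof of Lemma \ref{lem:one}}

Condition R.1 for linear functions gives $\Cov V\preceq I$. The projection of $V$ on the eigenspaces of $\Cov V$ with eigenvalues below $e^{-k}$ has expected norm at most $\sqrt p\,e^{-k/2}$. On those eigenspaces we use independent $\N(0,L_0^2I)$ noise. Deleting that projection of $V$ then costs at most $\sqrt p\,e^{-k/2}$ in total variation. It remains to treat the case
\[
e^{-k}I\preceq\Cov V\preceq I,
\]
in a space of dimension at most $p$, with error at most $\sqrt p\,e^{-k}$. For the rest of \S\ref{pf:hide}, put
\[
\ell=4k,\qquad \theta=k^{-24},\qquad t=k^{-78},\qquad X=tV,\qquad \Lambda=\Cov X .
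\]
Note that $3\ell^4t\le\theta^3$. Let $\kappa_m$ be the cumulant tensor of $X$ of order $m$.

We call the indices of a tensor its \emph{legs}. Let $D$ act on tensors of any order as the sum, over all legs, of $\Lambda$ applied to that leg, and write $|u|_D^2=\langle u,Du\rangle$. A \emph{split} divides the legs of a tensor $T$ into a nonempty input set and a nonempty output set, and so turns $T$ into a linear map. Let $\|T\|$ and $\|T\|_*$ be the least constants such that, for every split and all $u,v$,
\[
|Tv|\le\|T\|\,|v|,\qquad |Tv|_D\le\|T\|\,|v|_D,\qquad |\langle u,Tv\rangle|\le\|T\|_*\,|u|_D|v|_D .
\]
Since $\Lambda\preceq t^2I$, tensors of order at most $\ell$ satisfy $\|T\|\le\ell t^2\|T\|_*$.

\begin{lemma}\label{lem:cum}
For $2\le m\le\ell$, we have $\|\kappa_m\|_*\le\theta^{3(m-2)}$ and $\|\kappa_m\|\le\theta^m$.
\end{lemma}

A \emph{network} is a connected multigraph without loops, with a tensor $T_w$ of order at least two at each vertex $w$. Each edge contracts two legs. The other legs are \emph{free}, and they index the \emph{value} of the network.

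\begin{lemma}\label{lem:net}
Suppose that a network has at least two free legs, and that after deleting any one vertex, every remaining component contains a vertex with a free leg. Then for every vertex $w_0$, its value $T$ satisfies
\[
\|T\|\le\prod_w\|T_w\|,\qquad \|T\|_*\le\|T_{w_0}\|_*\prod_{w\ne w_0}\|T_w\| .
\]
\end{lemma}

Let $H_j(G)$ be the Hermite tensor of order $j$, and let $T[\Xi]$ denote the contraction of the last legs of $T$ with $\Xi$.

\begin{lemma}\label{lem:mom}
There are symmetric tensors $T_r$ of order $r$, for $2\le r\le k$, with $\|T_r\|\le\theta^{r-1}$ and the following property. If
\[
P=\sum_{r\ \mathrm{even}}T_r\big[H_{r-1}(G)\big]+\sum_{r\ \mathrm{odd}}T_r\big[(X+G')\otimes H_{r-2}(G)\big],
\]
then $Y=X+G+P$ has the same moments as $G$ up to order $k$.
\end{lemma}

We will use the \emph{diagram formula} \cite{gs}. The expectation of a product of Wick products is a sum over the partitions of all their factors in which no block lies inside a single Wick product. Each partition contributes the product of the joint cumulants of its blocks. The joint cumulant of the Wick products is the same sum, restricted to the partitions that connect all of them. The entries of $H_j(G)$, $X\otimes H_j(G)$ and $G'\otimes H_j(G)$ are Wick products. By independence, the only blocks that contribute are pairs of factors $G$, pairs of factors $G'$, and sets of $m\ge2$ factors $X$. A pair contracts two legs, and a set of $m$ factors $X$ contributes $\kappa_m$.

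Take $Y$ from Lemma \ref{lem:mom} and let $Z=(Y+G'')/\sqrt2$. It also has standard Gaussian moments up to order $k$.

\textbf{Step 1: a Poincar\'e inequality for $Z$.} The vector $Z$ is a polynomial in $\zeta=(X+G'',X+G',G)$. A rotation of the first two blocks gives $\zeta$ the law of $(aV+G'',G',G)$, with $a=\sqrt2t\le1$. Also $aV+G''$ has the law of $a(V+G)+\sqrt{1-a^2}\,G'$. By R.1 and tensorization, $\zeta$ has Poincar\'e constant at most $2$. Let $F=F(\zeta)$ be centered and tensor-valued, and let $2\le q\le4$. Applying the Poincar\'e inequality to $|F|^{q/2}$ and then to $F$ gives
\[
\|F\|_q^q\le\|F\|_2^q+8\|F\|_q^{q-2}\|\nabla F\|_q^2\le10\|F\|_q^{q-2}\|\nabla F\|_q^2,
\]
where $\|\cdot\|_q$ is the $L^q$ norm of the Euclidean norm. Thus $\|F\|_q\le\sqrt{10}\,\|\nabla F\|_q$.

Next we bound the Jacobian $J$ of $\zeta\mapsto Z$. The derivatives of $P$ with respect to $X+G'$ and $G$ consist of at most $2k$ terms. Each term is a scalar at most $k$ times a symmetric matrix $N=T_r[\Xi]$, where $\Xi$ is $H_{r-2}(G)$ or $(X+G')\otimes H_{r-3}(G)$. The diagram formula writes $\E N^\ell$ as a sum of at most $2^\ell(\ell k)^{\ell(r-2)}$ networks. Each is a path of $\ell$ copies of $T_r$ with a free leg at both ends, together with further edges and with vertices $\kappa_m$ attached to $m\ge2$ distinct copies. Lemmas \ref{lem:cum} and \ref{lem:net} bound its operator norm by $\theta^{\ell(r-1)}$. Since $\ell$ is even and $p^{1/\ell}\le2$,
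\[
\big(\E\|N\|_\op^\ell\big)^{1/\ell}\le(\tr\E N^\ell)^{1/\ell}\le4\theta(\ell k\theta)^{r-2}\le4\theta .
\]
Hence $(\E\|J\|_\op^\ell)^{1/\ell}\le1+8k^2\theta\le2$. By H\"older's inequality, every smooth tensor-valued $\phi$ of polynomial growth with $\E\phi(Z)=0$ satisfies
\begin{equation}\label{eq:poin}
\|\phi(Z)\|_q\le7\|\nabla\phi(Z)\|_{q'},\qquad 2\le q\le4,\quad 1/q'=1/q-1/\ell .
\end{equation}

\textbf{Step 2: from moments to total variation.} Let $\phi$ be a smooth vector field with $|\nabla^k\phi|\le b$ everywhere. Choose a polynomial field $\chi$ of degree at most $k-1$, from the top degree down, so that $\E\nabla^j(\phi-\chi)(Z)=0$ for $0\le j<k$. Iterating \eqref{eq:poin} with the exponents $1/q_j=1/2-j/\ell\ge1/4$ gives $\|\nabla^j(\phi-\chi)(Z)\|_2\le7^{k-j}b$. Moment matching and Gaussian integration by parts give $\E[Z^\top\chi(Z)-\operatorname{div}\chi(Z)]=0$. Therefore
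\begin{equation}\label{eq:stein}
\big|\E[Z^\top\phi(Z)-\operatorname{div}\phi(Z)]\big|\le2\sqrt p\,7^kb .
\end{equation}

For measurable $f$ with $|f|\le1$ and $0\le a\le1/2$, put $f_a(z)=\E f(az+\sqrt{1-a^2}\,G)$. Then $a\,\partial_af_a=z^\top\nabla f_a-\Delta f_a$. Integration by parts and Bessel's inequality for the Hermite polynomials give
\[
|\nabla^{k+1}f_a|\le\Big(\frac a{\sqrt{1-a^2}}\Big)^{k+1}\sqrt{(k+1)!}\le(2a\sqrt k)^{k+1}.
\]
Apply \eqref{eq:stein} to $\phi=\nabla f_a$ and integrate against $da/a$ from $0$ to $a_0=\sqrt2\,k^{-2}$. This yields
\[
\TV\Big(a_0Z+\sqrt{1-a_0^2}\,G''',\ \N(0,I)\Big)\le\sqrt p\,(14a_0\sqrt k)^{k+1}\le\sqrt p\,e^{-k}.
\]
Finally, $L_0a_0t=\sqrt2$. So $L_0$ times the vector on the left equals $V+W$, where
\[
W=(G+P+G'')/t+L_0\sqrt{1-a_0^2}\,G''' .
\]
Every term of $P$ is odd in $G$. Changing the sign of $(G,G'',G''')$ thus changes the sign of $W$, so $W$ is symmetric given $V$. \qed

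\subsubsection{Proof of Lemma \ref{lem:cum}}

Let $K(\xi)=\log\E e^{\xi^\top V}$, and define the symmetric Appell tensors $\A_j$ by
$e^{\xi^\top x-K(\xi)}=\sum_j\langle\A_j(x),\xi^{\otimes j}\rangle/j!$.
Let $\Lambda'$ denote $\Cov V$ applied to the first leg. We claim that for symmetric $T$ of order $j$, $1\le j\le\ell$,
\begin{equation}\label{eq:appell}
\E\langle T,\A_j(V)\rangle^2\le c_j\langle T,\Lambda'T\rangle,\qquad c_j=(9\ell^2)^{j-1}.
\end{equation}
For $j=1$ this is an equality. For $j\ge2$, apply R.2 to
\[
Q(x,x')=\Big\langle T,\ \nabla_\xi\otimes\nabla_{\xi'}^{j-1}\,e^{\xi^\top x+\xi'^\top x'-K(\xi+\xi')}\Big|_{\xi=\xi'=0}\Big\rangle .
\]
On the diagonal $x=x'$ we have $Q=\langle T,\A_j\rangle$, which has mean zero, and
\[
\nabla_xQ=T[\A_{j-1}],\qquad \nabla^i_{x'}Q=\frac{(j-1)!}{(j-1-i)!}\,T[\A_{j-i}]\quad(1\le i\le j-1).
\]
All other derivatives in R.2 vanish. In particular, $\A_0$ never appears. The induction hypothesis, applied to the slices of $T$, gives \eqref{eq:appell} with the constant
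$2c_{j-1}+\frac12\sum_{i=1}^{j-1}(4\ell^2)^ic_{j-i}\le c_j$.

Put $B_{ij}=t^{i+j}\E[\A_i(V)\otimes\A_j(V)]$, viewed as a map from $j$ legs to $i$ legs. Symmetrization is an orthogonal projection that commutes with $D$. So \eqref{eq:appell} and Cauchy--Schwarz give, for arbitrary tensors $u,v$,
\begin{equation}\label{eq:B}
|\langle u,B_{ij}v\rangle|\le(3\ell t)^{i+j-2}|u|_D|v|_D,\qquad \|B_{ij}\|_\op\le(3\ell t)^{i+j}.
\end{equation}
Near the origin,
\[
K(t\xi+t\xi')-K(t\xi)-K(t\xi')=\log\Big(1+\sum_{i,j\ge1}\frac{\langle\xi^{\otimes i},B_{ij}\,\xi'^{\otimes j}\rangle}{i!\,j!}\Big).
\]
Fix a split of $\kappa_m$, and differentiate in $\xi$ for the output legs and in $\xi'$ for the input legs. This expresses $\kappa_m$ as a sum over the partitions of its legs whose blocks all meet both sides. A partition with $s$ blocks contributes $\pm(s-1)!$ times a tensor product of $s$ maps $B_{ij}$. The weights $(s-1)!$ sum to at most $m^m$. Use the first bound in \eqref{eq:B} for one block and the second for the others. For $m\ge3$ this gives
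\[
\|\kappa_m\|_*\le m^m(3\ell t)^{m-2}\le(3\ell^4t)^{m-2}\le\theta^{3(m-2)} .
\]
Also $\|\kappa_2\|_*=\|\Lambda\|_*=1$. The bound on $\|\kappa_m\|$ follows from $\ell t^2\le\theta^6$. \qed

\subsubsection{Proof of Lemma \ref{lem:net}}

Fix a split of the free legs. Join the input legs to a new source vertex and the output legs to a new sink vertex, and add an edge from source to sink. The hypotheses make this graph $2$-connected. By the $st$-numbering theorem \cite{lec}, its vertices can be ordered, from source to sink, so that every other vertex has both an earlier and a later neighbor. At each vertex $w$, take the legs leading to earlier vertices as inputs and the others as outputs. Then $T$ is the composition, in this order, of maps $T_w\otimes\mathrm{Id}$ and of permutations of legs.

Since $D$ is a sum over legs, $T_w\otimes\mathrm{Id}$ has norm at most $\|T_w\|$ with respect to both $|\cdot|$ and $|\cdot|_D$. So does its transpose, which corresponds to the reversed split. This proves the first bound. For the second, note that
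$|\langle u',(T_{w_0}\otimes\mathrm{Id})v'\rangle|\le\|T_{w_0}\|_*|u'|_D|v'|_D$.
Apply this with $v'$ the image of $v$ under the earlier maps, and $u'$ the image of $u$ under the transposes of the later maps. \qed

\subsubsection{Proof of Lemma \ref{lem:mom}}

Let $\mathcal K$ be the compact convex set of tuples of symmetric tensors $(T_2,\dots,T_k)$ with $\|T_r\|\le\theta^{r-1}$. For every such tuple, $\E Y=0$. We compute the higher cumulants of $Y$ and then apply a fixed point theorem.

\textbf{Diagrams as networks.} Fix $2\le r\le k$. Expand $\kappa_r(Y)$ multilinearly, so that each of its $r$ slots holds $X$, $G$, or a term of $P$ in which $X+G'$ is replaced by one of its summands. Apply the diagram formula. For $r=2$, the diagram that pairs two slots holding $G$ contributes $I$.

Every other diagram is a network with $r$ free legs, one for each slot. It has a vertex $T_j$ for each slot holding a term of $P$, and a vertex $\kappa_m$ for each block of factors $X$. A slot holding $X$ or $G$ simply makes one leg of some vertex free. Every vertex $T_j$ has a free leg. Since a slot contains at most one factor $X$, a vertex $\kappa_m$ without a free leg has at least two distinct neighbors of type $T$. Hence Lemma \ref{lem:net} applies.

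A network with $e$ edges has $s\le e+1$ vertices, each of fewer than $2k$ kinds, and at most $2k^2$ legs. A diagram is determined by the list of vertices, the list of edges, and the assignment of free legs to slots. The number of diagrams with $e$ edges is therefore at most
\begin{equation}\label{eq:count}
(2k)^{e+1}(2k^4)^e\,r!\le r!\,(4k^5)^{e+1}.
\end{equation}
The orders of the vertices sum to $r+2e$, so
\begin{equation}\label{eq:weight}
\prod_w\theta^{\,\mathrm{order}(w)-1}=\theta^{r+2e-s}\le\theta^{r-1+e}.
\end{equation}

\textbf{Even $r$.} The networks consisting of the single vertex $T_r$ contribute $r!\,T_r$. The only other network without edges is $\kappa_r$, and $\|\kappa_r\|\le\theta^r$. By Lemmas \ref{lem:cum} and \ref{lem:net} and \eqref{eq:weight}, a network with $e\ge1$ has norm at most $\theta^{r-1+e}$. So every network outside the main term has $\|\cdot\|$-norm at most $\theta^{r-1+(e+1)/3}$.

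\textbf{Odd $r$.} Each slot not holding $X$ has an odd number of factors $G$, and these factors are paired. Hence some slot holds $X$, and the network has a vertex $\kappa_m$. The networks consisting of $T_r$ joined to $\kappa_2$ contribute $(r-1)!\,DT_r$. Indeed, for each position of the slot holding $X$ there are $(r-1)!$ of them, and each applies $\Lambda$ to that leg of $T_r$.

For the other networks, use the second bound of Lemma \ref{lem:net} at a vertex $\kappa_m$. Since $\|\kappa_m\|_*\le\theta^{m-2}$, their $\|\cdot\|_*$-norm is at most $\theta^{r-2+e}$. If $e\le1$, the network is either $\kappa_r$ alone or a vertex $T_j$ joined to $\kappa_m$ with $m\ge3$. For orders $m\ge3$ we have $\|\kappa_m\|_*\le\theta^m$, and the bound improves to $\theta^{r+e}$. In all cases it is at most $\theta^{r-1+(e+1)/3}$.

\textbf{The fixed point.} Since $\sum_{e\ge0}(4k^5\theta^{1/3})^{e+1}\le5k^{-3}$, summing with \eqref{eq:count} gives
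\[
\kappa_r(Y)-\kappa_r(G)=
\begin{cases}
r!\,(T_r+E_r), & \|E_r\|\le5k^{-3}\theta^{r-1},\quad r\text{ even},\\
(r-1)!\,(DT_r+rE_r), & \|E_r\|_*\le5k^{-3}\theta^{r-1},\quad r\text{ odd}.
\end{cases}
\]
Here the $E_r$ are symmetric tensors that depend polynomially on the tuple.

We claim that $\|D^{-1}E\|\le k\|E\|_*$ for every tensor $E$. Fix a split, and let $D_{\rm in}$ and $D_{\rm out}$ be the operator $D$ on its two sides. Write $E=D_{\rm out}^{1/2}ND_{\rm in}^{1/2}$, so that $\|N\|_\op\le\|E\|_*$. As a linear map,
\[
D^{-1}E=\int_0^\infty e^{-sD_{\rm out}}D_{\rm out}^{1/2}\,N\,D_{\rm in}^{1/2}e^{-sD_{\rm in}}\,ds .
\]
By Cauchy--Schwarz, its operator norm is at most $\|N\|_\op/2$. Its norm with respect to $|\cdot|_D$ is at most $\|N\|_\op\int_0^\infty\|D_{\rm out}e^{-sD_{\rm out}}\|_\op\,ds$. The spectrum of $D_{\rm out}$ lies in an interval $[a,e^ka]$. Splitting the integral at $1/(e^ka)$ and $1/a$ bounds it by $2+k/e\le k$. This proves the claim.

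Consequently, the continuous map that sends $T_r$ to $-E_r$ for even $r$, and to $-rD^{-1}E_r$ for odd $r$, takes $\mathcal K$ into itself. By Brouwer's theorem it has a fixed point. At that point the cumulants of $Y$ and $G$ agree up to order $k$, and so do their moments. \qed

\subsection{Proof of Theorem \ref{th:est}}\label{pf:est}

By scaling, assume $\sigma=1$, so that $\Var y\le2$. Let $\lambda=4\sqrt{\log(20n)}$.

\textbf{Upper bound.} Let $\mathcal U$ be a $1/2$-net of the unit sphere of $\|\cdot\|_\Sigma$, with at most $5^p$ points. For $u\in\mathcal U$, Proposition \ref{prop:dual} gives a linear rule $f_u$ with $R_1(f_u;u)\le\bar\omega$. Write $[\cdot]$ for truncation to $[-\lambda,\lambda]$, and put
\[
\hat m_u=\frac1n\sum_{i=1}^n[y_i]\,\big[f_u(M_i,x_{i,M_i^c})\big].
\]
Replacing $f_u$ by $x^\top u$ changes the expectation by at most $\lambda\bar\omega$. Removing the truncations then changes it by at most $C/n$, and $\E[y\,x^\top u]=u^\top\Sigma\beta$. By Hoeffding's inequality and a union bound,
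\[
\E\max_{u\in\mathcal U}|\hat m_u-u^\top\Sigma\beta|\le\lambda\bar\omega+C\lambda^2\sqrt{p/n}.
\]
Let $\hat\beta$ minimize $\max_{u\in\mathcal U}|\hat m_u-u^\top\Sigma\hat\beta|$. Then
\[
\|\hat\beta-\beta\|_\Sigma\le2\max_{u\in\mathcal U}|u^\top\Sigma(\hat\beta-\beta)|\le4\max_{u\in\mathcal U}|\hat m_u-u^\top\Sigma\beta|,
\]
which gives the upper bound.

\textbf{Lower bound.} The bound $\mathcal E_n\ge c\sqrt{p/n}$ is the classical one for complete data. It applies because $M$ may be independent of $(x,y)$.

Now fix a hidden shift $(\pi,v)$ and draw $M\sim\pi$. Put $w=\Sigma^{-1/2}v(M)$ and $m=\E w$, so that $|m|\le1$. By symmetrization, $X=(w-m)/2$ is subgaussian. Take $W$ and $L$ from Theorem \ref{th:hide}(a) with $\delta=1/(20n)$. Let $\alpha=1/(4\lambda L)$ and $\beta_\pm=\pm\alpha\Sigma^{-1/2}m$. Under either parameter, $y\sim\N(0,s^2)$ with $s^2=1+\alpha^2|m|^2$, and
\[
\Sigma^{-1/2}x\mid y\ \sim\ \N(\pm am,\Gamma),\qquad a=\alpha y/s^2,\qquad \Gamma=I-\alpha^2mm^\top/s^2\succeq I/2 .
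\]
Draw $y\sim\N(0,s^2)$ independently of $(M,W)$. If $|y|\le\lambda$, then $|2aL|\le1/2$. In that case draw $N\sim\N(0,\Gamma-4a^2L^2I)$ with fresh randomness, and set
\[
g_\pm=\pm aw+2aW+N=\pm am+2a(W\pm X)+N .
\]
If $|y|>\lambda$, which has probability at most $\delta$, set $g_\pm=0$.

Both $W+X$ and $W-X$ are within $\delta$ of $\N(0,L^2I)$. So the law of $(\Sigma^{1/2}g_\pm,y)$ is within $2\delta$ of the regression model with parameter $\beta_\pm$. By a maximal coupling, we can alter each pair on an event of probability at most $2\delta$ so that it follows its model exactly. Keeping $M$ unchanged, we obtain two valid mechanisms. Before the alteration, the two feature vectors agree outside $M$. The laws of one observed record therefore differ by at most $4\delta$, and those of $n$ records by at most $1/5$. Le Cam's two-point bound gives $\mathcal E_n\ge\frac45\alpha|m|$. Taking the supremum over hidden shifts yields $\mathcal E_n\ge\bar\omega/(5\lambda L)$, and $5\lambda L\le(\log3n)^C$ because $p\le n$. \qed

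\section{Supplementary Material}

\subsection{Proof of Proposition \ref{prop:dual}}\label{pf:dual}

Identify a mechanism with the functions $x\mapsto\mathbb P(M\mid x)$. The mechanisms then form a convex, weak-$*$ compact subset of a finite product of $L^\infty$ spaces. The payoff $\E|x^\top(\beta-b(M))|^q$ is affine and continuous in the mechanism, and convex and continuous in $b$. By Sion's minimax theorem,
\[
\inf_b\max_{\text{mechanisms}}\E|x^\top(\beta-b(M))|^q=\max_{\text{mechanisms}}\inf_b\E|x^\top(\beta-b(M))|^q .
\]
The infimum on the left is attained. Indeed, if $M$ is independent of $x$ and its law has maximal support in $\Pi$, the payoff is coercive in every $b(M)$ that matters.

Fix a maximizing mechanism on the right, with pattern law $\pi$. For $\pi_M>0$, let $r_M$ be the distance from $x^\top\beta$ to the span of $\{x_j:j\notin M\}$ in $L^q$ of the conditional law given $M$. The value of the game is $\sum_M\pi_Mr_M^q$. The exponent conjugate to $q$ is at least $2$, so the Hahn--Banach theorem gives a variable $\zeta$ with
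\[
\E[\zeta^2\mid M]\le1,\qquad \E[\zeta x_j\mid M]=0\quad(j\notin M),\qquad \E[\zeta\,x^\top\beta\mid M]=r_M .
\]
Then $v(M)=\E[\zeta x\mid M]$ vanishes outside $M$, and $\beta^\top v(M)=r_M$. By the Cauchy--Schwarz and Jensen inequalities, $(u^\top v(M))^{2j}\le\E[(u^\top x)^{2j}\mid M]$ for all $j\ge1$. Summing the series of $\cosh$ gives \eqref{eq:shift}. Thus $(\pi,v)$ is a hidden shift, and $\sum_M\pi_Mr_M^q\le\omega_q(\beta)$. \qed

\subsection{Proof of Proposition \ref{prop:ex}}\label{pf:ex}

\textbf{Part (a).} Let $\Sigma=I$ and $\beta=p^{-1/2}(1,\dots,1)$, and let $\Pi$ contain all laws. If the positive entries are erased, conditional mean imputation has risk $p^{-1}\E(\sum_jx_j^+)^2\ge p/(2\pi)$. The zero rule has risk $1$. This is the minimax value, because all entries may be erased.

\textbf{Part (b).} Let $m=p-1$ and $x_j=x_p+\xi_j$ for $j\le m$, where $x_p,\xi_1,\dots,\xi_m$ are independent standard normal variables. Take $x^\top\beta=x_p$. Let $\Pi$ contain all laws on the patterns that consist of $p$ and exactly $s=\lceil\sqrt m\rceil$ other indices. For every such pattern, the error of the median of the observed entries lies between the order statistics of the $\xi_j$ of ranks $\lfloor m/2\rfloor-s$ and $\lceil m/2\rceil+s$. These have second moments $O(1/m)$, so the median has risk $O(1/m)$.

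By convexity and permutation invariance, some optimal linear rule is $a$ times the mean of the observed entries. Its risk is at least $(1-a)^2$, as one sees by taking $M$ independent of $x$. If $a\ge1/2$, erase the $s$ largest of $x_1,\dots,x_m$. The $s$ largest $\xi_j$ have expected sum at least $cs\sqrt{\log m}$, so the rule has bias at least $cs\sqrt{\log m}/m$. In either case its risk is at least $c(\log m)/m$. \qed

\subsection{Proof of Corollary \ref{cor:tal}}\label{pf:tal}

We use a theorem of Dadush, Garg, Lovett and Nikolov \cite{dgln}, in the form stated in \cite[Theorem 1.5]{song}. There is an absolute constant $C_0$ such that, if an open symmetric set $S$ contains no symmetric convex body of Gaussian measure at least $1/2$, then some subgaussian vector is supported outside $S/C_0$.

Let $L=L(p,1/20)$, and choose a compact set $A_0\subseteq A$ with $\gamma_p(A_0)\ge0.6$. Suppose $X$ is subgaussian with finitely many values. By Theorem \ref{th:hide}(a), both vectors $(X\pm W)/L$ lie in $A_0$ with probability at least $0.1$. Hence $X$ lies in the compact set $\frac L2(A_0+A_0)$ with probability at least $0.1$. The same bound holds for every subgaussian $X$, because $X$ is a limit of its conditional expectations on finite partitions, and these are subgaussian. So no subgaussian vector is supported outside $\frac L2(A+A)$, and we may take $\ell_p=C_0L/2$. \qed

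\end{document}
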